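# A Characterization of Uncertainty Measure for the Dempster-Shafer Theory on Frames of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmanec proved that the measure $AU$ is the smallest one satisfying eight requirements imposed on all finite frames. It is shown here that frames of bounded size already determine the measure exactly. A weakened form of the requirements, imposed only on frames with at most $6k-2$ elements, forces equality with $AU$ on frames with $k$ elements. The minimality of $AU$ on such frames follows as soon as frames with $\max\{6,2k\}$ elements are admitted, and this last bound is best possible.

## 1 Introduction

The Dempster-Shafer Theory (DST) has many candidate measures of uncertainty; a recent survey [11] describes 65 of them. One is the measure $AU$ of Harmanec and Klir [6], the largest Shannon entropy compatible with a belief function. Harmanec [5] proved that $AU$ satisfies eight natural requirements and that $AU\le\mathcal U$ for every measure $\mathcal U$ satisfying them. He asked whether equality must hold. The axiomatic approach was later developed by Bronevich and Klir [2].

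The model for this work is the characterization of the Shannon and Hartley entropies by additivity and subadditivity, due to Aczél, Forte and Ng [1]; see [4, 8, 10] for variants. Harmanec's theorem, like these results, assumes its axioms on frames of every size. Even a positive answer to his question would therefore leave room for measures that differ from $AU$ on two-element frames and violate the axioms only on enormous ones.

In this paper I show that there are no such measures. Suppose the requirements hold on frames with at most $N$ elements, and let $k\ge2$. On frames with $k$ elements:

- $AU\le\mathcal U$ if $N\ge\max\{6,2k\}$ (Theorem 9);
- $AU=\mathcal U$ if $N\ge 6k-2$, and for $k=2$ already if $N\ge6$ (Theorems 12 and 10);
- both conclusions can fail if $N<\max\{6,2k\}$ (Theorem 13).

The requirements are also weaker than those of [5]. Subadditivity and additivity are assumed only when one of the two subsystems has two states. Beyond six-element frames, additivity is assumed only when that subsystem is an ordinary coin toss.

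## 2 Notation and Basic Definitions

A *frame* is a finite non-empty set. A *basic probability assignment* (bpa) $m$ on a frame $X$ is a probability distribution on the non-empty subsets of $X$ [12], that is, the law of a random set $S$. The sets $A$ with $m(A)>0$ are its *focal elements*, and $Bel(A)=\Pr(S\subseteq A)$ is its belief function.

The bpa whose only focal element is $A$ is denoted by $\delta_A$, with $\delta_x=\delta_{\{x\}}$. A probability distribution on $X$ is identified with the bpa giving the same masses to singletons. A point is *free* in $m$ if no focal element with more than one point contains it.

For a map $f$ on $X$, $f(m)$ is the law of $f(S)$. The *projections* $w{\downarrow}X$ and $w{\downarrow}Y$ of a bpa $w$ on $X\times Y$ are its images under the coordinate maps. The *product* $m\times m'$ is the law of $S\times S'$ for independent $S$ and $S'$.

Logarithms are to base 2, and $H$ is the Shannon entropy. Throughout, $B=\{0,1\}$, $\pi_p=(1-p)\delta_0+p\delta_1$, and $h(p)=H(\pi_p)$.

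## 3 Axioms for Measure of Uncertainty on Bounded Frames

Fix an integer $N\ge2$. Each requirement below is imposed only when all frames occurring in it have at most $N$ elements. The numbering is that of [5], and a prime marks a requirement that has been weakened further.

**(R0) Functionality.** $\mathcal U$ assigns a real number to each bpa.

**(R1) Label Independency.** Names of states are immaterial: $\mathcal U(f(m))=\mathcal U(m)$ for every bijection $f$.

**(R2) Continuity.** For non-empty sets $A,C$, the function $x\mapsto\mathcal U(m-x\delta_A+x\delta_C)$ is continuous on $[0,m(A)]$.

**(R3) Expansibility.** Adjoining a point that lies in no focal element does not change $\mathcal U$.

**(R4′) Subadditivity.** Splitting off a two-state subsystem does not lower the total uncertainty. For every bpa $w$ on $X\times B$,
$$\mathcal U(w)\le\mathcal U(w{\downarrow}X)+\mathcal U(w{\downarrow}B).$$

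**(R5′) Additivity.** Let $m$ be a bpa on $X$ and $\nu$ a bpa on $B$. If $\nu$ is a probability distribution, or if $|X|\le3$, then
$$\mathcal U(m\times\nu)=\mathcal U(m)+\mathcal U(\nu).$$

**(R6) Monotone Dispensability.** Transferring mass from a set to one of its supersets does not lower $\mathcal U$.

**(R7) Probabilistic Normalization.** $\mathcal U(\pi_{1/2})=1$.

**(R8) Nonspecificity Normalization.** $\mathcal U(\delta_B)=1$.

The original (R4) and (R5) allow any frame in place of $B$, and (R5) applies to all pairs of bpas.

**Definition 1** *A mapping $\mathcal U$ satisfying the requirements above is called $N$-admissible. A frame is called small if it has at most $N/2$ elements.*

## 4 Some Implications of the Bounded Requirements

In this section $N\ge6$ and $\mathcal U$ is $N$-admissible. By (R1) and (R3), $\mathcal U$ is invariant under injective maps. Applying (R5′) to $\delta_0\times\delta_0$ gives $\mathcal U(\delta_0)=0$. By (R6) and (R8), $\mathcal U\le1$ on the frame $B$.

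Requirement (R2) concerns one direction at a time, so limits need the following lemma.

**Lemma 1** *If $m_n\to m$ on a frame $X$ with $|X|\le N$, then $\limsup\mathcal U(m_n)\le\mathcal U(m)$.*

**Proof.** Let $\varepsilon>0$. Take the focal elements $A\ne X$ of $m$ one after another, and transfer a positive mass from each to $X$. By (R2), the amounts can be chosen so that the result $m'$ has $\mathcal U(m')<\mathcal U(m)+\varepsilon$. For large $n$ we have $m_n(A)\ge m'(A)$ for all $A\neq X$. Then $\mathcal U(m_n)\le\mathcal U(m')$ by (R6). ∎

The main tool is the following *exchange inequality*. Let $m$ be a bpa on a small frame $F$, and let $\nu$ be a bpa on $B$ for which (R5′) applies. Let $\sigma$ be a permutation of $F\times B$, and let $\tilde m,\tilde\nu$ be the projections of $\sigma(m\times\nu)$. Then (R5′), (R1) and (R4′) give
$$\mathcal U(m)+\mathcal U(\nu)\le\mathcal U(\tilde m)+\mathcal U(\tilde\nu).\tag{1}$$

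One case will be used repeatedly. Let the small frame $F$ be a disjoint union of a set $G$ and a *block* $V\times B$. Fix $s\in(0,1]$ and a non-negative mass function $\gamma$ on the non-empty subsets of $G$, of total mass $1-s$. For a bpa $w$ on $V\times B$, put $[w]=\gamma+sw$.

**Lemma 2** *If $\nu$ is a probability distribution on $B$, or if $|F|\le3$ and $\nu$ is any bpa on $B$, then*
$$\mathcal U([w])+\mathcal U(\nu)\le\mathcal U\big([(w{\downarrow}V)\times\nu]\big)+\mathcal U\big((1-s)\nu+s\,(w{\downarrow}B)\big).\tag{2}$$

**Proof.** Let $\sigma$ fix $G\times B$ pointwise and send $((v,b),b')$ to $((v,b'),b)$. Consider a focal element $C\times D$ of $[w]\times\nu$. If $C\subseteq G$, it is unchanged. If $C\subseteq V\times B$, its image has projections $(C{\downarrow}V)\times D$ and $C{\downarrow}B$. So (2) is an instance of (1). ∎

The next proof adapts the concavity and differentiation argument of [1] to a block inside a bpa. Define
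$$\zeta_p=(1-p)\delta_0+p\delta_B,\qquad u(p)=\mathcal U(\pi_p),\qquad z(p)=\mathcal U(\zeta_p).$$

**Theorem 3** *The functions $u$ and $z$ are continuous and concave on $[0,1]$, and $u=h$. Moreover, for every bpa $\mu$ on $V$,*
$$\mathcal U([\mu\times\pi_p])=\mathcal U([\mu\times\pi_0])+s\,h(p).\tag{3}$$

**Proof.** Take $|G|=|V|=1$ and $s=1/2$, and identify the block with $B$. For bpas $\nu,\nu'$ on $B$, inequality (2) reads
$$\mathcal U([\nu'])+\mathcal U(\nu)\le\mathcal U([\nu])+\mathcal U\big(\tfrac12\nu+\tfrac12\nu'\big).$$
Adding the same inequality with $\nu$ and $\nu'$ interchanged gives midpoint concavity. Since $u$ and $z$ are continuous by (R2), they are concave.

Return to a general block and put $f(p)=\mathcal U([\mu\times\pi_p])$. By (2),
$$f(p)-f(p')\le u\big(p'+s(p-p')\big)-u(p')\qquad(p,p'\in[0,1]).\tag{4}$$
Interchanging $p$ and $p'$ gives a corresponding lower bound. Hence $f$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. The two sides of (4) agree at $p=p'$. Therefore $f'(p')=s\,u'(p')$ at every interior point where both derivatives exist, which is almost everywhere. It follows that $f-su$ is constant, and (3) holds with $u$ in place of $h$.

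Apply this formula to the distribution $(x,y,1-x-y)$, taking as the block first the last two points and then the first and third. For $x,y\in[0,1)$ with $x+y\le1$, we get
$$u(x)+(1-x)\,u\Big(\frac{y}{1-x}\Big)=u(y)+(1-y)\,u\Big(\frac{x}{1-y}\Big).$$
Tverberg [13] proved that every integrable solution of this equation with $u(x)=u(1-x)$ and $u(0)=0$ is a multiple of $h$. By (R7), $u=h$. ∎

**Corollary 4** *On a small frame, let $m$ and $m'$ differ only in the masses of singletons $\{x\}$, $x\in E$, where the points of $E$ are free in both. Then, with $L(t)=-t\log t$,*
$$\mathcal U(m')-\mathcal U(m)=\sum_{x\in E}\big(L(m'(\{x\}))-L(m(\{x\}))\big).$$
*In particular, $\mathcal U(P)=H(P)$ for every probability distribution $P$ on a small frame.*

**Proof.** By (3) with $|V|=1$, pooling the masses $a,b$ of two free points lowers $\mathcal U$ by $L(a)+L(b)-L(a+b)$. Pool all the mass of $E$ at one point, in both $m$ and $m'$. ∎

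I now turn to non-singleton focal elements. Let $T=\{0,1,2\}$. For distinct $a,b\in T$, let $M_{ab}$ be the operation on bpas that tosses a fair coin to choose $\rho\in\{a,b\}$ and then maps both $a$ and $b$ to $\rho$.

**Theorem 5** *For every bpa $m$ on $T$, we have $\mathcal U(m)\le\mathcal U(M_{ab}m)$ and $\mathcal U(m)\le\log3$.*

**Proof.** Use (1) with $\nu$ uniform on the two-element frame $\{a,b\}$, and with $\sigma$ the transposition of $(a,b)$ and $(b,a)$. Then $\tilde m=M_{ab}m$ and $\mathcal U(\tilde\nu)\le1=\mathcal U(\nu)$. This proves the first claim.

By (R6), it suffices to prove the second claim for $m=\delta_T$. Apply $M_{12}$ and $M_{01}$ alternately. After each step the non-singleton focal elements are two pairs of equal mass, and the next step turns one of them into singletons. Their total mass therefore tends to zero, so a subsequence converges to a probability distribution $P$. By the first claim, Lemma 1 and Corollary 4, $\mathcal U(\delta_T)\le H(P)\le\log3$. ∎

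The next theorem is the first of the two main steps. Its proof compares two systems at nearly equal ratios of probabilities, in the spirit of the passivity arguments of thermodynamics [7].

**Theorem 6** *For $0\le p\le1/2$, we have $z(p)=h(p)$.*

**Proof.** By (R6), $z$ is non-decreasing and $z\ge u=h$. Put
$$\tau_r=(1-r)\delta_0+r\delta_T,\qquad y(r)=\mathcal U(\tau_r).$$
Apply (1) to $M_{12}\tau_r$ and $\zeta_p$, with $\sigma$ the transposition of $(1,0)$ and $(0,1)$. The focal elements behave as follows.

| Focal element | Mass | Projections of the image |
|---|---|---|
| $\{0\}\times\{0\}$ | $(1-r)(1-p)$ | $\{0\}$ and $\{0\}$ |
| $\{0\}\times B$ | $(1-r)p$ | $\{0,1\}$ and $\{0\}$ |
| $\{0,1\}\times\{0\}$ | $r(1-p)/2$ | $\{0\}$ and $B$ |
| $\{0,1\}\times B$ | $rp/2$ | $\{0,1\}$ and $B$ |
| $\{0,2\}\times\{0\}$ | $r(1-p)/2$ | $\{0,2\}$ and $\{0\}$ |
| $\{0,2\}\times B$ | $rp/2$ | $T$ and $B$ |

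Let $d=(1-r)p-r(1-p)/2$. The second projection is $\zeta_{p-d}$. The first gives mass $1-r-d$ to $\{0\}$, so by (R6) its uncertainty is at most $y(r+d)$. Since $y(r)\le\mathcal U(M_{12}\tau_r)$ by Theorem 5,
$$y(r+d)-y(r)\ge z(p)-z(p-d).\tag{5}$$

For $0\le i<n$, take $r=r_i=2i/(3n)$ and $d=2/(3n)$. This corresponds to $p=p_i=(r_i+2d)/(2-r_i)\in(0,1)$. Let $z'\geq0$ be the left derivative of $z$. By concavity, the right side of (5) is at least $d\,z'(p_i)$. Summing over $i$, and using $y(0)=0$ and Theorem 5, we obtain
$$\log3\ge y(2/3)\ge\sum_{i<n}d\,z'(p_i).$$
The function $z'$ is monotone, hence continuous outside a countable set. Letting $n\to\infty$, Fatou's lemma gives
$$\log3\ge\int_0^{2/3}z'\Big(\frac r{2-r}\Big)\,dr=\frac89\,z(1/2)+\int_0^{1/2}\frac{4z(p)}{(1+p)^3}\,dp.\tag{6}$$
The equality comes from substituting $r=2p/(1+p)$ and integrating by parts.

With $h$ in place of $z$, the first integrand in (6) is $\log\big(2(1-r)/r\big)$, the derivative of $h(r)+r$. That integral is then $h(2/3)+2/3=\log3$. Subtracting,
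$$0\ge\frac89\big(z(1/2)-h(1/2)\big)+\int_0^{1/2}\frac{4\,(z(p)-h(p))}{(1+p)^3}\,dp.$$
As $z-h$ is continuous and non-negative, it vanishes on $[0,1/2]$. ∎

## 5 Minimality and Uniqueness of the Uncertainty Measure $AU$

**Definition 2** [6] *A probability distribution $P$ on $X$ is compatible with $m$ if $P(A)\ge Bel(A)$ for all $A\subseteq X$. The set of these distributions is denoted by $\mathcal C(m)$, and*
$$AU(m)=\max_{P\in\mathcal C(m)}H(P).$$

The measure $AU$ satisfies (R0)–(R8) on all frames [5, Theorem 6], so it is $N$-admissible for every $N$. The following description of $\mathcal C(m)$ is needed.

**Theorem 7** (Dempster [3]) *$P\in\mathcal C(m)$ if and only if there is a random pair $(S,\xi)$ such that $S$ has law $m$, $\xi$ has law $P$, and $\xi\in S$.*

Thus $\mathcal C(m)$ consists of the sums $\sum_Am(A)P_A$, where $P_A$ is any distribution on $A$. Consequently $\max_{\mathcal C(m)}g$ is continuous in $m$ for every continuous $g$. In particular, $AU$ is continuous.

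Call $m$ *$q$-tight* if there is a pair $(S,\xi)$ as in Theorem 7, with $\xi$ of law $q$, such that almost surely $q(x)\ge q(\xi)$ for all $x\in S$. The $q$-tight bpas form a convex set containing $q$, and their focal elements lie in the support of $q$. The next lemma is the standard optimality criterion for $AU$ (cf. [9]).

**Lemma 8** *A bpa $m$ is $q$-tight if and only if $q$ maximizes $H$ on $\mathcal C(m)$.*

**Proof.** Let $q$ be a maximizer, with pair $(S,\xi)$. Suppose that $\Pr(S=A,\xi=x)>0$ and $q(x')<q(x)$ for some $x'\in A$. Moving a little probability from $(A,x)$ to $(A,x')$ would raise the entropy, a contradiction.

Conversely, let $m$ be $q$-tight and let $\xi'\in S$ have law $P$. By Gibbs' inequality,
$$H(P)\le\mathbb E[-\log q(\xi')]\le\mathbb E[-\log q(\xi)]=H(q).\qquad∎$$

Harmanec's minimality argument [5, Theorem 7] now applies, with Corollary 4 replacing his appeal to Forte's theorem [4].

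**Theorem 9** *Let $N\ge\max\{6,2k\}$ and let $\mathcal U$ be $N$-admissible. Then $AU(m)\le\mathcal U(m)$ for every bpa $m$ on a frame with at most $k$ elements.*

**Proof.** By Theorem 7, $m$ arises from any $P\in\mathcal C(m)$ by transferring mass from singletons to supersets. Hence $H(P)=\mathcal U(P)\le\mathcal U(m)$ by Corollary 4 and (R6). ∎

**Theorem 10** *Let $N\ge6$ and let $\mathcal U$ be $N$-admissible. Then $\mathcal U=AU$ on two-element frames.*

**Proof.** Let $\nu$ be a $\pi_p$-tight bpa on $B$, where by symmetry $p\le1/2$. If $p=1/2$, then $\mathcal U(\nu)\le1=AU(\nu)$. If $p<1/2$, tightness gives $\nu(\{0\})=1-p$. Then $\mathcal U(\nu)\le z(p)=h(p)=AU(\nu)$ by (R6) and Theorem 6. The reverse inequality is Theorem 9. ∎

This simplifies Lemma 2. Suppose that $w{\downarrow}B$ is $r$-tight for a distribution $r$ on $B$. Then $(1-s)r+s(w{\downarrow}B)$ is also $r$-tight, so its uncertainty is $H(r)=\mathcal U(r)$. Taking $\nu=r$ in (2), we obtain
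$$\mathcal U([w])\le\mathcal U\big([(w{\downarrow}V)\times r]\big).\tag{7}$$

The second main step passes from two points to $k$ points. I attach to the frame a workspace carrying a small total mass $\eta$. Inside it, a light copy of any bpa can be reduced, one point at a time, to its distribution of maximal entropy. By reusing the workspace, the same reduction is then applied to the original bpa.

Let $k\ge2$ and $N\ge6k-2$. Let $X$ be a frame with at most $k$ elements, and let $W$ be a disjoint set of $2k-1$ elements with a distinguished point $*$. The frame $X\cup W$ is small. Fix $\eta\in(0,1)$. For a bpa $\alpha$ on $X$, a bpa $\mu$ on at most $2k-2$ points, and $\lambda\in(0,1)$, put
$$K_\alpha(\mu,\lambda)=\mathcal U\big((1-\eta)\alpha+\eta\lambda\,\mu+\eta(1-\lambda)\delta_*\big).$$
Here $\mu$ is copied into $W\setminus\{*\}$ by an injection. By (R1), the choice of injection does not matter.

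**Lemma 11** *Let $q$ be a strictly positive distribution on $j\le k$ points, and let $\mu$ be $q$-tight. Then, for every $\alpha$ and every $0<\lambda\le2^{-j}$,*
$$K_\alpha(\mu,\lambda)\le K_\alpha(q,\lambda).$$

**Proof.** We use induction on $j$ and omit the subscript $\alpha$. For $j=1$ we have $\mu=q$. Let $j\ge2$, and number the points so that $q_1\ge\dots\ge q_j$. Put
$$V=\{1,\dots,j-1\},\qquad q'=\frac{(q_1,\dots,q_{j-1})}{1-q_j},\qquad\theta=\frac{q_j}{q_{j-1}},\qquad r=\frac{(1,\theta)}{1+\theta}.$$
Embed $\{1,\dots,j\}$ in $V\times B$ by
$$\iota(i)=(i,0)\quad(i<j),\qquad\iota(j)=(j-1,1).$$
Then $(q'\times r)(\iota(i))=c\,q_i$ for all $i\le j$, where $c=\big((1-q_j)(1+\theta)\big)^{-1}$. The number $c$ is the probability of the range of $\iota$, and $1/2\le c\le1$. Define
$$w=c\,\iota(\mu)+\sum_{v\notin\operatorname{range}\iota}(q'\times r)(v)\,\delta_v,\qquad\lambda'=\lambda/c\le2^{-(j-1)}.$$

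The projection $w{\downarrow}V$ is $q'$-tight, and $w{\downarrow}B$ is $r$-tight. To see this, let $(S,\xi)$ witness the tightness of $\mu$. Select the point $\iota(\xi)$ from $\iota(S)$, and the only point from each added singleton. The selected point has law $q'\times r$. Write $\iota=(\iota_1,\iota_2)$. Then
$$q'(\iota_1(i))=\frac{\max\{q_i,q_{j-1}\}}{1-q_j},\qquad r(\iota_2(i))=\frac{\min\{q_i,q_{j-1}\}}{q_{j-1}(1+\theta)}.$$
Both are non-decreasing functions of $q_i$, which proves the two tightness claims.

Since $|V\times B|\le2k-2$, we may place this block in $W\setminus\{*\}$, with weight $s=\eta\lambda'$. Apply in turn (7), (3), the induction hypothesis, and (3) again:
$$\begin{aligned}
K(w,\lambda')&\le K\big((w{\downarrow}V)\times r,\lambda'\big)\\
&=K(w{\downarrow}V,\lambda')+sH(r)\\
&\le K(q',\lambda')+sH(r)\\
&=K(q'\times r,\lambda').
\end{aligned}\tag{8}$$

Because $\lambda'c=\lambda$, the bpa defining $K(w,\lambda')$ arises from the one defining $K(\iota(\mu),\lambda)$ by moving mass from $*$ to free points outside the range of $\iota$. The same move leads from $K(\iota(q),\lambda)$ to $K(q'\times r,\lambda')$. By Corollary 4,
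$$K(w,\lambda')-K(\mu,\lambda)=K(q'\times r,\lambda')-K(q,\lambda).$$
Together with (8), this proves the lemma. ∎

**Theorem 12** *Let $k\ge2$ and $N\ge6k-2$, and let $\mathcal U$ be $N$-admissible. Then*
$$\mathcal U(m)=AU(m)$$
*for every bpa $m$ on a frame with at most $k$ elements.*

**Proof.** We first show that, for every bpa $\alpha$ on at most $k$ points and every $\eta\in(0,1)$,
$$\Phi(\alpha):=\mathcal U\big((1-\eta)\alpha+\eta\delta_*\big)\le h(\eta)+(1-\eta)AU(\alpha).\tag{9}$$
By Lemma 8, $\alpha$ is $q$-tight for some $q$ with $H(q)=AU(\alpha)$. By (R3), we may take $X$ to be the support of $q$. Put $\lambda=2^{-k}$. For every bpa $\beta$ on $X$, Corollary 4 gives
$$K_\beta(q,\lambda)=\Phi(\beta)+\eta\big(h(\lambda)+\lambda H(q)\big).\tag{10}$$

Let $X'$ be a copy of $X$ in $W\setminus\{*\}$. Identify $X\cup X'$ with the block $X\times B$, so that $X$ becomes $X\times\{0\}$. Put
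$$s=1-\eta+\eta\lambda,\qquad t=\eta\lambda/s\in(0,1).$$
For a $q$-tight $\beta$, the bpa defining $K_\beta(q,\lambda)$ is $[w]$, where
$$w=(1-t)\,(\beta\times\delta_0)+t\,(q\times\delta_1).$$
Its projections are $w{\downarrow}B=\pi_t$ and $w{\downarrow}X=\beta^+:=(1-t)\beta+tq$, and $\beta^+$ is again $q$-tight. By (7) and Lemma 11,
$$K_\beta(q,\lambda)\le\mathcal U([\beta^+\times\pi_t])=K_{\beta^+}(\beta^+,\lambda)\le K_{\beta^+}(q,\lambda).$$
In view of (10), this says $\Phi(\beta)\le\Phi(\beta^+)$. The number $t$ does not depend on $\beta$, so iteration gives
$$\Phi(\alpha)\le\Phi\big((1-t)^n\alpha+(1-(1-t)^n)\,q\big)\qquad\text{for all }n.$$
By Lemma 1 and Corollary 4, $\Phi(\alpha)\le\Phi(q)=h(\eta)+(1-\eta)H(q)$. This is (9).

Now let $A$ be a focal element of $m$. For $0<\eta<m(A)$, put $\alpha_\eta=(m-\eta\delta_A)/(1-\eta)$. By (9),
$$\mathcal U(m-\eta\delta_A+\eta\delta_*)\le h(\eta)+(1-\eta)AU(\alpha_\eta).$$
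Let $\eta\to0$. The left side tends to $\mathcal U(m)$ by (R2) and (R3), and the right side tends to $AU(m)$. Hence $\mathcal U(m)\le AU(m)$. Theorem 9 gives the reverse inequality. ∎

## 6 Necessity of the Bounds

The bounds in Theorems 9 and 10 cannot be lowered, even if the requirements are restored to their original strength.

**Theorem 13** *Let $2\le k\le N<\max\{6,2k\}$. There is a mapping $\mathcal U$ that satisfies the original requirements (R0)–(R8) on frames with at most $N$ elements, and a bpa $m$ on a $k$-element frame with $\mathcal U(m)<AU(m)$.*

**Proof.** Regard all distributions as vectors of a common length by appending zeros. Let $g$ be a continuous symmetric function of such vectors that vanishes on point masses, and put
$$\mathcal U(m)=\max_{P\in\mathcal C(m)}g(P).$$
By Theorem 7 and the remark following it, $\mathcal U$ satisfies (R0)–(R3) and (R6). Suppose also that
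$$g(P)\le g(P{\downarrow}X)+g(P{\downarrow}Y),\quad\text{with equality for products,}\tag{11}$$
for all distributions $P$ on $X\times Y$ with $|X|,|Y|\ge2$ and $|X||Y|\le N$. Projections and products of compatible distributions are compatible, so (R4) and (R5) follow. (They are trivial when one factor has a single point.) It remains to choose $g$.

*Case $k=2$.* Here $N\le5$. Let $P_{(1)}\ge P_{(2)}\ge\cdots$ be the entries of $P$, padded to length five, and put
$$g(P)=2P_{(2)}+2P_{(3)}+4P_{(4)}.$$
Then $g(\pi_p)=2\min\{p,1-p\}$, which gives (R7) and (R8).

Only $2\times2$ frames occur in (11). Its right side is twice the sum of the lighter row and the lighter column. It thus weights the four entries by $0,2,2,4$ in some order, and (11) follows from the rearrangement inequality. For a product, the largest entry has weight $0$ and the smallest has weight $4$, so equality holds. Finally, $\mathcal U(\pi_{1/4})=1/2<h(1/4)$.

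*Case $k\ge3$.* Here $N<2k$. Let $\Pi$ be the compact set of all rearrangements of products $P_1\times P_2$ on frames $X,Y$ with $|X|,|Y|<k$ and $|X||Y|\le N$. Put
$$g(P)=H(P)-\operatorname{dist}(P,\Pi).$$
Then $g\le H$, with equality on $\Pi$. The set $\Pi$ contains all distributions on fewer than $k$ points, which gives (R7) and (R8). Both factors in (11) have fewer than $k$ points, so (11) follows from the same property of $H$.

Let $q=(2,1,\dots,1)/(k+1)$, with $k$ entries. If $q$ belonged to $\Pi$, each factor would have at least two positive entries and a unique largest one. The product would then take at least three positive values, whereas $q$ takes two. Hence $q\notin\Pi$, and $\mathcal U(q)<H(q)=AU(q)$. ∎

## 7 Conclusion

The minimality theorem of [5] has been strengthened to an equality that needs only frames of bounded size. Any measure that differs from $AU$ on a $k$-element frame must violate one of the weakened requirements on a frame with at most $6k-2$ elements. For $k=2$ six elements suffice, and five do not. In particular, a measure satisfying the weakened requirements on all frames is $AU$.

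For minimality, the threshold is exactly $\max\{6,2k\}$. For uniqueness with $k\ge3$, I have shown only that it lies between $2k$ and $6k-2$, and its exact value remains open. I also do not know whether (R6) can be omitted when the frames are bounded.
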